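# The Price of Wrong Predictions: Optimal Individual Guarantees from Self-Financing Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who cannot certify its individual predictions can instead sell bets that insure decision makers against its errors. Earlier work shows how such a forecaster can break even, but leaves open what an individual has to pay. We determine this price. Given $N$ prediction models, all of which may be wrong, we construct a deterministic mechanism whose cumulative loss never exceeds one stake, even against bettors who know the outcome. We compare the utility of each of $T$ decision makers with what fair bets at the odds of any one model would give her. With high probability, for every $k$, the $k$-th largest shortfall is at most the average of that model's $k$ largest individual errors, plus $O(\sqrt{\log(NT)/k})$. The mechanism observes neither errors nor utilities. For every distribution of errors, the first term is optimal, including its constant, among all voluntary mechanisms with sublinear loss. The second term is optimal up to a logarithmic factor. We also extend the guarantee to outcomes that depend on the decision.

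## 1 Introduction

A patient who is told that a treatment works with probability 70% wants to know whether this number is right for her. Data usually cannot settle the question, because each patient contributes only one outcome (Barber et al., 2019). Zhao and Ermon (2021) proposed a way around this obstacle. The forecaster accepts bets at its announced odds, plus a spread. Each decision maker can then hedge, so that her utility no longer depends on whether the forecast is correct.

They set the forecaster two goals: avoid losing money, and charge the smallest spread that allows this. Their theorem addresses the first goal. The second determines whether the insurance is worth having. Suppose Carol gains \$10 if a treatment works and loses \$10 otherwise. Fair bets at 70% secure her \$4. If insiders have driven the spread above 20 percentage points, she can secure nothing and forgoes the treatment. The forecaster breaks even on Carol, and its accounts show no sign of a problem.

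We study how little can be charged to each individual. The forecaster has $N$ models and serves $T$ agents. A model's *individual error* in a round is the distance from its forecast to the true outcome distribution. An agent's *shortfall* is the utility she loses relative to betting at that model's odds with no spread. We construct a mechanism that never loses more than one stake in total. With high probability, for every model and every $k$, it satisfies

$$
k\text{-th largest shortfall}\ \le\ \text{average of the }k\text{ largest individual errors}\ +\ O\Big(\sqrt{\tfrac{\log (NT)}{k}}\Big). \tag{1}
$$

For example, suppose some model is correct for 99% of a large population and arbitrary for the rest. Then the median agent falls short by at most about 2% of a stake, and at most about one agent in ten falls short by more than 10%. The mechanism does not need to know which model this is, or for whom it fails.

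The mechanism divides its capital among virtual desks. Each desk sells bets at one model's odds plus a fixed markup, in a quantity proportional to its wealth. An agent buys from the cheapest desks first, so a large shortfall means that a cheap desk sold out. If that happened often at a markup above the model's errors, the desk's wealth would grow exponentially. This is impossible, because the agents pay at most $T$ in total.

We then show that (1) cannot be improved. For every distribution of errors there is a population of honest agents on which the first term is unavoidable at all quantiles simultaneously. This holds even for randomized mechanisms that know the population. The optimal distribution of shortfalls is therefore the Hardy–Littlewood maximal transform of the distribution of errors. Against an oracle that knows every individual's true probabilities, the guarantee holds with a factor of 2, which is also optimal.

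Finally, we consider treatment choice, where only the outcome of the chosen action is observed. The first term of (1) is unchanged, but bounded loss becomes impossible. We determine, up to a logarithmic factor, the loss needed to keep all but $k$ agents within a constant of a correct model.

## 2 Background

### 2.1 Decision Making with Bets

Let $\mathcal Y$ be a finite set of outcomes and $\Delta$ the set of distributions on it. A *stake* is a payoff vector $b\in\mathcal B=[0,1]^{\mathcal Y}$. A *tariff* $\rho$ assigns a price to each stake. The forecaster has a class $\mathcal F$ of $N$ models, which may use any features and past data.

**Protocol 1: Decision Making with a Tariff.** For $t=1,\dots,T$:

1. Each model $f\in\mathcal F$ announces a nonempty closed convex set $C_t^f\subseteq\Delta$.
2. The forecaster posts a tariff $\rho_t$.
3. Agent $t$ chooses a stake $b_t\in\mathcal B$.
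4. Nature draws $y_t\sim\mu_t^*$ and reveals $y_t$. The forecaster loses $b_t(y_t)-\rho_t(b_t)$.

A *point model* always announces a single distribution. The hidden distribution $\mu_t^*$ is the conditional law of $y_t$ given everything before it, including $b_t$. It may be chosen adversarially. In particular, the agent may know the outcome.

Agent $t$ is *rational* if $b_t$ maximizes $V_t(b)-\rho_t(b)$ for a private concave function $V_t:\mathcal B\to\mathbb R$. This includes risk-neutral speculators with arbitrary beliefs. It also includes *cautious* agents, who maximize worst-case utility. Such an agent has a loss vector $l_\alpha\in\mathcal B$ for each mixture $\alpha$ of her actions, and

$$V_t(b)=\max_\alpha\min_y\,\big(b(y)-l_\alpha(y)\big).$$

By buying $b=l_\alpha$, she fixes her total expected loss at $\rho_t(l_\alpha)$ under every $\mu_t^*$. This is the hedging guarantee of Zhao and Ermon (2021).

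Our lower bounds use binary outcomes and cautious agents *of type* $r\in[0,1]$. Such an agent has a safe action with loss $r$ and a risky action with loss $y\in\{0,1\}$.

### 2.2 Forecasts as Prices

A forecast $C\subseteq\Delta$ defines the tariff $\sigma_C(b)=\max_{q\in C}\langle q,b\rangle$. For a point forecast this is the fair price. For binary outcomes and $C=[\mu-c,\mu+c]$, it gives the bets of Zhao and Ermon, and we call it an *interval tariff*.

By the minimax theorem, the total variation distance from $p\in\Delta$ to $C$ is

$$
d(p,C)=\min_{q\in C}\mathrm{TV}(p,q)=\max_{u\in\mathcal B}\big(\langle p,u\rangle-\sigma_C(u)\big)\in[0,1]. \tag{2}
$$

### 2.3 Individual Error

The *individual error* of model $f$ is $e_t(f)=d(\mu_t^*,C_t^f)$. A model is individually calibrated when all these errors vanish. We make no assumption about them.

For any sequence $x_1,\dots,x_T$, write $x_{(k)}$ for its $k$-th largest entry. The central quantity in our bounds is

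$$\bar e_k(f)=\frac1k\sum_{i=1}^k e_{(i)}(f).$$

## 3 Insurance with Unreliable Models

The *shortfall* of a rational agent relative to model $f$ is

$$
S_t(f)=\sup_{b\in\mathcal B}\big[V_t(b)-\sigma_{C_t^f}(b)\big]-\big[V_t(b_t)-\rho_t(b_t)\big].
$$

This counts the loss of an agent who is priced out of the market. The *oracle shortfall* $S_t^*$ is the same quantity with $\{\mu_t^*\}$ in place of $C_t^f$. Other agents may bet arbitrarily, and we set their shortfalls to zero.

For any agent, the *spread* is the markup she pays per unit of risk:

$$c_t(f)=\frac{\rho_t(b_t)-\sigma_{C_t^f}(b_t)}{\max_y b_t(y)-\min_y b_t(y)},$$

with $c_t(f)=0$ if $b_t$ is constant. We ask for two properties.

**Desideratum 1.** The forecaster's cumulative loss is small, whatever the agents do.

**Desideratum 2.** Few agents have a large shortfall or spread relative to any model with few large errors.

### 3.1 Insuring with intervals

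Interval tariffs cannot satisfy both desiderata, however the intervals are learned (proof in Appendix D).

**Proposition 1.** *Let the only model predict $y=0$ with certainty, and let the forecaster post interval tariffs.*

1. *Suppose the forecaster is deterministic and always loses at most $D$ in total. Then on some instance at least $T-2D$ agents have error $0$ and shortfall $1/2$.*
2. *For each $\varepsilon\in(0,1)$ there is an i.i.d. instance with mean error $\varepsilon$ on which every randomized forecaster with expected loss at most $D$ has expected average spread at least $1-\varepsilon-D/(\varepsilon T)$.*

The difficulty is that an interval charges one unit price for every quantity. It cannot offer a good price on a small stake without offering it to an insider on a large one.

### 3.2 Insuring with convex prices

A convex tariff lets the unit price rise with the quantity. It also lets the forecaster bound an agent's shortfall from her stake alone (proof in Appendix D).

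**Lemma 1.** *Let $\rho_t:\mathbb R^{\mathcal Y}\to\mathbb R$ be convex and differentiable, with $\rho_t(0)=0$ and gradients in $\Delta$. Let $p_t=\nabla\rho_t(b_t)$. Then*

$$\max\{S_t(f),\,c_t(f)\}\le d(p_t,C_t^f),\qquad S_t^*\le \mathrm{TV}(p_t,\mu_t^*).$$

*Moreover, a cautious agent's action minimizes her expected loss under $p_t$.*

We call $p_t$ the *marginal price*. By the lemma, it suffices to keep marginal prices close to every good model. The forecaster has only indirect control over them, because the agent moves last and her stake determines $p_t$.

## 4 Forecaster Strategy

### 4.1 Online Pricing Algorithm

Fix a failure probability $\beta\in(0,1)$ and put $L=\log(4N^2T^5/\beta)$. Let $\mathcal S=\{0,\frac1T,\dots,\frac{T-1}T\}$. A *desk* is a triple $j=(f,s,k)\in\mathcal F\times\mathcal S\times\{1,\dots,T\}$, so there are $J=NT^2$ desks.

Desk $j$ has wealth $w_{t,j}$ and offers $\eta_jw_{t,j}$ units of insurance, where $\eta_j=\frac12\min\{1,\sqrt{L/k}\}$. Its order is an element of

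$$\mathcal Z=\{(\theta,z):\theta\in[0,1],\ z\in[0,\theta]^{\mathcal Y}\}.$$

Here $\theta$ is the fraction of the desk's capacity in use and $z$ is the payoff sold per unit of capacity. The price of the order is $\pi_{t,j}(\theta,z)=\sigma_{C_t^f}(z)+s\theta$.

**Algorithm 1: Pricing with Competing Desks.** Set $w_{1,j}=1/(2J)$. For $t=1,\dots,T$:

1. Define
$$A_t(p)=\frac{\|p\|_2^2}{2T}+\sum_{j=(f,s,k)}\eta_jw_{t,j}\,\big(d(p,C_t^f)-s\big)_+ .$$
2. Post the tariff
$$\rho_t(b)=\max_{p\in\Delta}\big\{\langle p,b\rangle-A_t(p)\big\}+\min_{p\in\Delta}A_t(p).$$
3. Receive $b_t$. Divide it among the desks by finding a saddle point $(p_t,(\theta_{t,j},z_{t,j})_j)$ of
$$
\max_{p\in\Delta}\ \min_{(\theta_j,z_j)_j\in\mathcal Z^J}\ \langle p,b_t\rangle-\frac{\|p\|_2^2}{2T}-\sum_j\eta_jw_{t,j}\big(\langle p,z_j\rangle-\pi_{t,j}(\theta_j,z_j)\big). \tag{3}
$$
4. Observe $y_t$. Set $g_{t,j}=\pi_{t,j}(\theta_{t,j},z_{t,j})-z_{t,j}(y_t)$ and $w_{t+1,j}=w_{t,j}(1+\eta_jg_{t,j})$.

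The objective in (3) is continuous and concave-convex on compact convex sets, so a saddle point exists. We take the one of least norm. The quadratic term makes the tariff differentiable.

The following theorem is our main result (proof in Appendix A).

**Theorem 1.** *For any behavior of nature, the models and the agents, the cumulative loss of Algorithm 1 is less than $1$ at every time. With probability at least $1-\beta$, simultaneously for all $f\in\mathcal F$ and $k\le T$,*

$$
\max\big\{S_{(k)}(f),\ c_{(k)}(f)\big\}\ \le\ \bar e_k(f)+5\sqrt{L/k}. \tag{4}
$$

*On the same event, for every point model $f\in\mathcal F$ and every $k\le T$,*

$$
S^*_{(k)}\ \le\ 2\bar e_k(f)+10\sqrt{L/k}. \tag{5}
$$

*The bound (5) also holds for the $k$-th largest of the distances $\mathrm{TV}(p_t,\mu_t^*)$.*

None of these bounds depends on $|\mathcal Y|$ or on the complexity of the agents' decision problems. The last statement also controls the decisions themselves. By Lemma 1, a cautious agent's action is within $2\,\mathrm{TV}(p_t,\mu_t^*)$ of optimal under her true probabilities.

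Bounds on counts and moments follow from (4). Write $\|x\|_q=(\frac1T\sum_t|x_t|^q)^{1/q}$ for sequences indexed by time.

**Corollary 1.** *On the event of Theorem 1, the following hold for every model.*

1. *If all errors are at most $h$, then at most $25L/\zeta^2$ agents have shortfall above $h+\zeta$, for each $\zeta>0$.*
2. *If the mean error is $\varepsilon$, then $\|S_+\|_1\le\varepsilon\,(1+\log\frac1\varepsilon)+10\sqrt{L/T}$.*
3. *For $q>1$, $\|S_+\|_q\le\frac q{q-1}\|e\|_q+(10\sqrt{L/T})^{1/q}$.*

**Special Case: Groups.** Take any group of rounds defined by features or time. Add to $\mathcal F$ a copy of each model that announces $\Delta$ outside the group. Then (4) bounds the shortfalls in the group using only the errors in the group. The cost is logarithmic in the number of groups.

### 4.2 Optimality

One might hope to replace $\bar e_k$ in (4) by $e_{(k)}$, or by the overall mean error. We rule out every such improvement, for a much wider class of mechanisms.

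Consider cautious agents of private type $r$. A *contract* $(\alpha,\tau)$ specifies the probability $\alpha$ of the risky action and the net payment $\tau(y)$ to the agent, averaged over any lottery in the contract. A *voluntary mechanism* offers in each round a compact menu of contracts that includes $(0,0)$. The menu may be random and may depend on the history. The agent picks a contract with the best worst-case utility, breaking ties by a rule that depends only on $r$ and the menu. This class includes tariffs, rebates, and contracts that prescribe the action.

**Theorem 2.** *Fix $\mu_0\in[0,1)$, a distribution $\nu$ on $[0,1-\mu_0]$ with positive mean, and budgets $0\le D_T=o(T)$. For each $T$ there is an i.i.d. instance with cautious agents and a single model, which forecasts $\mu_0$ and has errors distributed as $\nu$, such that the following holds. For all voluntary mechanisms with expected loss at most $D_T$, all $u\in(0,1)$ and all $\zeta>0$,*

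$$\Pr\big[S_{(\lceil uT\rceil)}\ge\bar e_{\lceil uT\rceil}-\zeta\big]\to1\quad\text{as }T\to\infty.$$

*Moreover, no voluntary mechanism with expected loss $o(T)$ satisfies (5) on all instances with the factor $2$ replaced by a smaller constant.*

Let $Q$ be the nonincreasing quantile function of $\nu$, and put

$$H(u)=\frac1u\int_0^uQ(v)\,dv. \tag{6}$$

Then $\bar e_{\lceil uT\rceil}\to H(u)$. Theorems 1 and 2 show that $H(u)$ is exactly the best shortfall that can be guaranteed at upper quantile $u$, given $\nu$ and allowing arbitrary preferences. The same function is the sharp bound on the maximum of a martingale with terminal law $\nu$ (Blackwell and Dubins, 1963; Dubins and Gilat, 1978).

In particular, the leading terms in parts 2 and 3 of Corollary 1 are sharp. For part 2 take $\nu=\mathrm{Bernoulli}(\varepsilon)$. For part 3 take $Q(u)=\min\{1,(\varepsilon/u)^{1/q}\}$ and let $\varepsilon\to0$.

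The second term of (4) is needed even when some model is correct.

**Theorem 3.** *Let $N=2^n$, $1\le n\le k$ and $T\ge5k$. There are $N$ point models and a random instance in which one of them has zero error throughout, with the following property. Every voluntary mechanism with expected loss at most $\sqrt{nk}/2000$ has $S_{(k)}\ge\sqrt{n/k}/500$ relative to that model, with probability at least $1/6$.*

Both theorems are proved in Appendix B.

## 5 Related Work

**Insured forecasts.** Zhao and Ermon (2021) introduced the problem and the hedging guarantee. Their theorem bounds the average betting loss by $O((\log T/T)^{1/4})$ and places no bound on spreads.

**Calibration for decisions.** Multicalibration (Hébert-Johnson et al., 2018), decision calibration (Zhao et al., 2021) and their online versions (Noarov et al., 2025) control averages over specified groups or decision events. They do not control how losses are distributed among the individuals within a group.

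**Markets of models.** Setting prices so that wealth-weighted bettors cannot collectively profit is the idea behind defensive forecasting (Vovk et al., 2005), logical induction (Garrabrant et al., 2016) and forecasting with incomplete models (Kosoy, 2017). Our wealth argument comes from this line. The closest quantitative result is due to Appel and Kosoy (2025). If one of $N$ set-valued models always contains the truth, they obtain cumulative squared Hellinger distance $O(\log N)$ to that model. They also bound by $O(\sqrt T)$ the total overestimate of one known reward function. Oesterheld et al. (2023) let hypotheses bid for control of decisions, which resembles the mechanism of Section 6. The factor 2 in (5) has a counterpart in batch density estimation (Bousquet et al., 2019).

**Adverse selection.** Tail averages of cost are classical in markets with a known population. They determine prices in Glosten's (1994) limit order book and in the entry-proof tariffs of Attar et al. (2021). They also determine when a market collapses (Akerlof, 1970; Hendren, 2013). The instance in Theorem 2 is a quantitative form of this no-trade construction.

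**Market making.** We use the convex duality of cost-function markets (Abernethy et al., 2013). Recent algorithms learn zero-profit quotes in a stochastic trader model (Nadkarni et al., 2023), compete with fixed quotes in profit (Cesa-Bianchi et al., 2024), or adapt liquidity online (Nueve et al., 2026). Our objective is the distribution of the traders' utilities.

**Our contribution.** We show that the tail-average price can be attained online at every quantile and against every model at once. This requires no prior, no correct model and no knowledge of preferences. The resulting upper bound meets the classical obstruction exactly.

## 6 Case Study on Treatment Choice

In medical applications the outcome depends on the treatment, and a bet on an untried treatment cannot be settled. Suppose there are $m$ actions. Action $a$ has outcome law $\mu^*_{t,a}$, and model $f$ announces a set $C^f_{t,a}$ for it. Only the outcome of the chosen action is observed.

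The agent values action $a$ with stake $b$ at $V_t(a,b)$. Concavity is no longer needed. We assume only that $V_t$ is continuous in $b$ and that $V_t(a,b)\le V_t(a,0)+1$. Her utility without insurance is $\max_aV_t(a,0)$, and at the prices of model $f$ it is

$$U_t(f)=\max_{a,b}\big[V_t(a,b)-\sigma_{C^f_{t,a}}(b)\big].$$

A desk is now a pair $j=(f,s)\in\mathcal F\times\mathcal S$, and its capacity is a probability of being selected. The update combines exponential weights (Auer et al., 2002) with the implicit-exploration estimator analyzed by Neu (2015).

**Algorithm 2: Insurance by Lottery.** Fix $\eta\in[1/T,1/2]$ and set $w_{1,j}=1/(NT^2)$. In round $t$:

1. The agent names a pair $(a^f,b^f)$ for each model, and fractions $\theta_j\in[0,1]$ with $\sum_jw_{t,j}\theta_j\le1$.
2. Desk $j=(f,s)$ is drawn with probability $w_{t,j}\theta_j$. The agent then takes action $a^f$, pays $\pi_j=s+\sigma_{C^f_{t,a^f}}(b^f)$ and receives $b^f(y_t)$. With the remaining probability she is uninsured.
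3. Let $P_a$ be the probability that a desk with action $a$ is drawn, and let $I_a$ indicate this event. For each $j=(f,s)$, set
$$\hat v_j=\frac{\theta_j\,b^f(y_t)\,I_{a^f}}{P_{a^f}+\eta},\qquad w_{t+1,j}=w_{t,j}\exp\big(\eta(\theta_j\pi_j-\hat v_j)\big).$$

A rational agent maximizes the expected utility of this lottery. Her shortfall $S_t(f)$ is $U_t(f)$ minus the utility of the option actually drawn. In this section the error concerns only the bet she names:

$$e_t(f)=\big(\langle\mu^*_{t,a^f},b^f\rangle-\sigma_{C^f_{t,a^f}}(b^f)\big)_+\ \le\ d(\mu^*_{t,a^f},C^f_{t,a^f}).$$

**Theorem 4.** *Let $L'=\log(16mN^2T^4/\beta^2)$. Against arbitrary agents, Algorithm 2 has expected loss at most $1+6m\eta T$. With probability at least $1-\beta$, for all $f$ and $k$,*

$$S_{(k)}(f)\le\bar e_k(f)+\frac{L'}{\eta k}+\frac1T.$$

With $\eta$ of order $\sqrt{L'/(mT)}$, the expected loss is $O(\sqrt{mTL'})$ and every fixed quantile obeys the limit in (6). No agent is forced to explore.

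With $\eta$ of order $L'/k$, an expected loss of $O(mTL'/k)$ leaves fewer than $k$ agents with shortfall $1/4$ or more relative to a correct model. This loss is necessary up to the factor $L'$.

**Proposition 2.** *Let $2\le m\le k\le T/2$ and $B=\lfloor T/(2k)\rfloor$. There is a class of at most $T$ models with the following property. Consider any mechanism whose final offer the agent may refuse and whose expected loss is always at most $(m-1)B/16$. On some instance a model has zero error, yet $S_{(k)}\ge1/4$ relative to it with probability at least $1/2$.*

Both results are proved in Appendix C.

## 7 Conclusion

Bets can stand in for individual calibration, and the cost of doing so is the maximal function of a model's individual errors. One mechanism attains this cost without observing those errors and with bounded total loss. Three questions remain. Our algorithms maintain desks for every model, so large classes call for more efficient versions. The shortfall bounds assume that agents optimize exactly. Finally, the lower bounds concern worst-case preferences, and lower prices may be possible for agents known to be reluctant to leave the market.

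## A Proof of Theorem 1

We state three lemmas, derive the theorem from them, and then prove them. The first says that the desks' gains are backed by the forecaster's actual profit, and that cheap desks sell out.

**Lemma 2.** *The tariff of Algorithm 1 satisfies the hypotheses of Lemma 1, and the saddle point has $p_t=\nabla\rho_t(b_t)$. For every outcome,*

$$
\sum_j(w_{t+1,j}-w_{t,j})\le\rho_t(b_t)-b_t(y_t)+\frac1{2T}. \tag{7}
$$

*For $j=(f,s,k)$, if $d(p_t,C_t^f)>s$ then $\theta_{t,j}=1$.*

The second says that no desk does much business at a markup above its model's errors.

**Lemma 3.** *With probability at least $1-\beta$, every desk $j=(f,s,k)$ satisfies*

$$\sum_{t=1}^T\theta_{t,j}\big(s-4\eta_j-e_t(f)\big)\le L/\eta_j.$$

The third converts this inequality into a bound on order statistics.

**Lemma 4.** *Let $\theta_t,e_t\in[0,1]$, $x\in\mathbb R$ and $R\ge0$ satisfy $\sum_t\theta_t(x-e_t)\le R$. If at least $k$ rounds have $\theta_t=1$ or $e_t\ge x$, then $x\le\bar e_k+R/k$.*

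*Proof of Theorem 1.* We have $g_{t,j}\in[-\theta_{t,j},2\theta_{t,j}]$ and $\eta_j\le1/2$, so all wealths stay positive. The total initial wealth is $1/2$. Summing (7) up to time $t$ shows that the cumulative loss is less than $\frac12+\frac t{2T}\le1$.

Now work on the event of Lemma 3. Fix $f$ and $k$, and put $X_t=\max\{d(p_t,C_t^f),\,e_t(f)\}\in[0,1]$. We claim that

$$X_{(k)}\le\bar e_k(f)+5\sqrt{L/k}. \tag{8}$$

This is immediate if $k<L$ or $X_{(k)}=0$. Otherwise let $s$ be the largest element of $\mathcal S$ strictly below $X_{(k)}$, and consider desk $j=(f,s,k)$.

At least $k$ rounds have $X_t>s$. In each of them, either $e_t(f)>s$ or, by Lemma 2, $\theta_{t,j}=1$. Lemma 4 with $x=s-4\eta_j$ gives

$$s\le\bar e_k(f)+4\eta_j+\frac L{\eta_jk}=\bar e_k(f)+4\sqrt{L/k}.$$

Since $X_{(k)}\le s+1/T$ and $1/T\le\sqrt{L/k}$, this proves (8).

By Lemma 1, both $S_t(f)$ and $c_t(f)$ are at most $X_t$, which gives (4). For a point model, the triangle inequality gives $S_t^*\le\mathrm{TV}(p_t,\mu_t^*)\le2X_t$. This proves the remaining statements. ∎

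*Proof of Lemma 2.* Drop the index $t$, and write $\gamma=1/(2T)$ and $\lambda_j=\eta_jw_j>0$. The function $A$ is continuous and strongly convex on $\Delta$. Hence $\rho$ is convex and differentiable, and its gradient at $b$ is the unique maximizer of $\langle p,b\rangle-A(p)$ over $\Delta$. By construction $\rho(0)=0$.

Writing $z=\theta u$ with $u\in\mathcal B$ and using (2), for each fixed $\theta$ we have

$$\max_{z\in[0,\theta]^{\mathcal Y}}\big(\langle p,z\rangle-\pi_j(\theta,z)\big)=\theta\,\big(d(p,C^f)-s\big).$$

So the inner minimum in (3) equals $\langle p,b\rangle-A(p)$, and the saddle point has $p=\nabla\rho(b)$. Each $(\theta_j,z_j)$ maximizes $\langle p,z\rangle-\pi_j(\theta,z)$ at this $p$. This forces $\theta_j=1$ when $d(p,C^f)>s$.

It remains to prove (7). With the orders held fixed, $p$ maximizes the objective of (3) over $\Delta$. The first-order condition in the direction of the point mass at $y$ is

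$$b(y)\le\langle p,b\rangle+\sum_j\lambda_j\big(z_j(y)-\langle p,z_j\rangle\big)+2\gamma\big(p(y)-\|p\|_2^2\big).$$

Since $\min A\ge0$, we also have

$$\rho(b)\ge\langle p,b\rangle-\gamma\|p\|_2^2-\sum_j\lambda_j\big(\langle p,z_j\rangle-\pi_j(\theta_j,z_j)\big).$$

Subtracting the first inequality from the second gives

$$\rho(b)-b(y)\ \ge\ \sum_j\lambda_jg_j+\gamma\big(\|p\|_2^2-2p(y)\big)\ \ge\ \sum_j\lambda_jg_j-\gamma.$$

The wealth of desk $j$ changes by exactly $\lambda_jg_j$, so this is (7). ∎

*Proof of Lemma 3.* By convexity, $\rho_t(b_t)\le\langle p_t,b_t\rangle\le1$, so the profit in each round is at most 1. By (7), the total wealth never exceeds $T+1\le2T$. Thus on every path

$$w_{T+1,j}/w_{1,j}\le4JT. \tag{9}$$

Fix a desk and omit its index. Let $\mathbb E_t$ condition on everything before $y_t$. By (2),

$$\mathbb E_tg_t=s\theta_t+\sigma_{C_t^f}(z_t)-\langle\mu_t^*,z_t\rangle\ge\theta_t(s-e_t).$$

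Put $x=\eta g_t\in[-\eta\theta_t,2\eta\theta_t]$. If $x\ge0$ then $x^2/(1+x)\le4\eta^2\theta_t$. If $x<0$ then $1+x\ge1/2$, so $x^2/(1+x)\le2\eta^2\theta_t$. The identity $\frac1{1+x}=1-x+\frac{x^2}{1+x}$ therefore gives

$$\mathbb E_t\frac1{1+\eta g_t}\le1-\eta\theta_t(s-e_t-4\eta)\le\exp\big(-\eta\theta_t(s-e_t-4\eta)\big).$$

It follows that

$$M_t=\frac{w_1}{w_{t+1}}\exp\Big(\eta\sum_{i\le t}\theta_i(s-e_i-4\eta)\Big)$$

is a nonnegative supermartingale with $M_0=1$. By Markov's inequality and a union bound, with probability at least $1-\beta$ every desk has $M_T\le J/\beta$. Together with (9), this yields

$$\eta\sum_t\theta_t(s-e_t-4\eta)\le\log(4J^2T/\beta)=L.\qquad∎$$

*Proof of Lemma 4.* Raise $\theta_t$ to 1 whenever $e_t\ge x$. This preserves the assumed inequality, and now $\Theta=\sum_t\theta_t\ge k$. Moreover,

$$\sum_t\theta_te_t\le\Theta e_{(k)}+\sum_t(e_t-e_{(k)})_+=\Theta e_{(k)}+k(\bar e_k-e_{(k)})\le\Theta\bar e_k.$$

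Hence $x-\bar e_k\le R/\Theta\le R/k$. ∎

## B Proofs of Theorems 2 and 3

For a contract $(\alpha,\tau)$, put $P=\max_y(\alpha y-\tau(y))$. An agent of type $r$ has worst-case loss $(1-\alpha)r+P$, so her *surplus* over the safe action is $G=\alpha r-P$. The contract she chooses has $G\ge0$. The forecaster's profit is

$$-\tau(y)\le P-\alpha y=\alpha(r-y)-G. \tag{10}$$

Fair bets at probability $\mu$ would give her surplus $(r-\mu)_+$. Her shortfall relative to the forecast $\mu$ is therefore $(r-\mu)_+-G$.

*Proof of Theorem 2.* The function $H$ in (6) is continuous and nonincreasing on $(0,1]$. Let $\varepsilon=H(1)>0$ be the mean of $\nu$, and let $\kappa=\min\{1,\sqrt{(D_T+1)/T}\}$. In each round draw $U$ independently and uniformly from $(0,1)$, and set

$$\mu^*=\mu_0+Q(U),\qquad r(U)=\mu_0+(1-\kappa)H(U).$$

The model's error is $Q(U)\sim\nu$. We first show that every fixed menu satisfies

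$$\mathbb E[\text{profit}]\le-\kappa\varepsilon\,\mathbb E[G]. \tag{11}$$

Let $\alpha(x)$, $P(x)$ and $G(x)$ describe the choice of type $x\in[0,1]$. The function $G$ is a maximum of affine functions, and $\alpha(x)$ is a subgradient at $x$. So $\alpha$ is nondecreasing and $G(x)=G(0)+\int_0^x\alpha$.

For $v\in[0,1]$, let $x_v$ be the length of $\{x\in[0,1]:\alpha(x)\le v\}$. Then $\alpha(x)>v$ implies $x_v\le x$. By Fubini's theorem,

$$P(x)=x\alpha(x)-G(x)=-G(0)+\int_0^1x_v\,\mathbf 1[\alpha(x)>v]\,dv.$$

The set $\{u:\alpha(r(u))>v\}$ is an initial interval of $(0,1)$. Call its length $u_v$. If $u_v>0$, continuity of $r$ gives $x_v\le r(u_v)$, and so

$$\int_0^{u_v}\big(x_v-\mu_0-Q(u)\big)\,du\le-\kappa u_vH(u_v)\le-\kappa\varepsilon u_v.$$

Integrate over $v$, and use (10) and $\int_0^1u_v\,dv=\mathbb E\alpha$. This gives $\mathbb E[\text{profit}]\le-G(0)-\kappa\varepsilon\,\mathbb E\alpha$. Since $G(x)\le G(0)+\alpha(x)$, $G(0)\ge0$ and $\kappa\varepsilon\le1$, we obtain (11).

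The menu in round $t$ is independent of $U_t$. Summing (11) over rounds gives

$$\frac1T\sum_t\mathbb EG_t\le\frac{D_T}{\kappa\varepsilon T}\to0.$$

Choose $u'\in(u,1)$ with $H(u')\ge H(u)-\zeta/4$. In probability, the fraction of agents with $U_t\le u'$ tends to $u'$, and the fraction with $G_t>\zeta/4$ tends to zero. So with probability tending to one, at least $\lceil uT\rceil$ agents have shortfall at least $(1-\kappa)H(u')-\zeta/4$. Also $\kappa\to0$, and $\bar e_{\lceil uT\rceil}\to H(u)$ in probability by the Glivenko–Cantelli theorem. This proves the first statement.

For the factor 2, fix $q\in(0,1)$ and let the model forecast $1/2$. Independently in each round, let $\mu^*=0$ with probability $q$ and $\mu^*=1$ otherwise. Every error equals $1/2$.

Give every agent type $r=1-q$. Her choice is independent of $\mu^*$, so (10) shows that the expected profit is at most $-\mathbb EG$. The average surplus therefore tends to zero. Agents with $\mu^*=0$ have oracle shortfall $1-q-G$. For $k=\lceil qT/2\rceil$, it follows that $S^*_{(k)}\ge2(1-q)\bar e_k-o(1)$ in probability. Finally, $q$ can be arbitrarily small. ∎

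*Proof of Theorem 3.* Put $\ell=\lceil4k/n\rceil\le5k/n$, $M=n\ell\in[4k,5k]$, and

$$h=\frac1{48\sqrt\ell}\ge\frac{\sqrt{n/k}}{108}.$$

Divide the first $M$ rounds into $n$ blocks of length $\ell$. Model $\xi\in\{-1,1\}^n$ forecasts $\frac12+\xi_ih$ in block $i$, and forecasts 0 after round $M$. Nature follows a uniformly random model. Agents have type $r=\frac12-\frac h2$ in the first $M$ rounds and type 0 afterwards. By (10), the later rounds yield no profit.

Fix a round $t$ in block $i$, and let $\mathbb E_\pm$ condition on $\xi_i=\pm1$. The Kullback–Leibler divergence between $\mathrm{Bernoulli}(\frac12+h)$ and $\mathrm{Bernoulli}(\frac12-h)$ is at most $16h^2$. By Pinsker's inequality, the two conditional laws of the history are within total variation distance $\sqrt{8\ell h^2}<1/16$. Hence

$$\mathbb E[\alpha_t(r-y_t)]=\frac h4\big(\mathbb E_-\alpha_t-3\,\mathbb E_+\alpha_t\big)\le\frac h{64}.$$

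The permitted loss is at most $Mh/64$, because $Mh\ge\sqrt{nk}/27$. So (10) gives $\sum_{t\le M}\mathbb EG_t\le Mh/32$. In expectation, at most $M/8$ of the first $M$ agents have $G_t>h/4$.

In blocks with $\xi_i=-1$, the true model offers surplus $h/2$. These blocks contain $M/2$ agents in expectation. So the number of agents $t\le M$ with shortfall at least $h/4$ has mean at least $3M/8$. This number is at most $M$, so with probability at least $1/6$ it is at least $M/4\ge k$. Finally, $h/4\ge\sqrt{n/k}/500$. ∎

## C Proofs for Treatment Choice

*Proof of Theorem 4.* Let $W_t=\sum_jw_{t,j}$, so $W_1=1/T$. Let $\mathbb E_t$ condition on everything before the lottery of round $t$. For $j=(f,s)$, put $v_j=\langle\mu^*_{t,a^f},b^f\rangle\in[0,1]$. The conditional expected profit is

$$\Pi_t=\sum_jw_{t,j}\theta_j(\pi_j-v_j)\le2.$$

*Expected loss.* We have $\mathbb E_t\hat v_j=\theta_jv_jP_{a^f}/(P_{a^f}+\eta)$. Grouping the desks by action gives

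$$\sum_jw_{t,j}(\theta_jv_j-\mathbb E_t\hat v_j)\le\sum_a\frac{\eta P_a}{P_a+\eta}\le\eta m,\qquad\sum_jw_{t,j}\mathbb E_t\hat v_j^2\le\sum_a\frac{P_a^2}{(P_a+\eta)^2}\le m.$$

Also $\sum_jw_{t,j}(\theta_j\pi_j)^2\le4$. Apply $e^x\le1+x+x^2$, valid for $x\le1$, to $x=\eta(\theta_j\pi_j-\hat v_j)$. Since $x^2\le\eta^2((\theta_j\pi_j)^2+\hat v_j^2)$, we obtain

$$\mathbb E_tW_{t+1}\le W_t+\eta\Pi_t+(2m+4)\eta^2\le W_t+\eta\Pi_t+6m\eta^2. \tag{12}$$

As $W_{T+1}>0$, the expected loss is at most $\frac1{\eta T}+6m\eta T\le1+6m\eta T$.

*Gains of the desks.* Inequality (12) also gives $\mathbb EW_{T+1}\le4mT$. So with probability at least $1-\beta/2$ we have $W_{T+1}\le8mT/\beta$, and then every desk satisfies

$$\eta\sum_t(\theta_{t,j}\pi_{t,j}-\hat v_{t,j})\le\log(8mNT^3/\beta). \tag{13}$$

For $X\in[0,1]$ and $P>0$,

$$\frac{\eta X}{P+\eta}\le\frac{\eta X/P}{1+\eta X/P}\le\log(1+\eta X/P).$$

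Taking $X=\theta_jb^f(y_t)$ and $P=P_{a^f}$ gives $\mathbb E_te^{\eta\hat v_j}\le1+\eta\theta_jv_j\le e^{\eta\theta_jv_j}$. If $P_{a^f}=0$, then $\theta_j=0$ and the same bound holds.

Thus $\exp(\eta\sum_{i\le t}(\hat v_{i,j}-\theta_{i,j}v_{i,j}))$ is a supermartingale. With probability at least $1-\beta/2$, all $NT$ desks satisfy

$$\eta\sum_t(\hat v_{t,j}-\theta_{t,j}v_{t,j})\le\log(2NT/\beta). \tag{14}$$

Add (13) and (14), and use $\pi_{t,j}-v_{t,j}\ge s-e_t(f)$. This yields $\sum_t\theta_{t,j}(s-e_t(f))\le L'/\eta$.

*Shortfalls.* Suppose a rational agent chooses $\theta_j<1$ for $j=(f,s)$. Then every option drawn with positive probability is worth at least $U_t(f)-s$ to her. Otherwise she could improve the lottery by naming an optimal pair for $f$ and moving some probability to desk $j$. Hence $S_t(f)>s$ implies $\theta_{t,j}=1$.

Likewise, every option she can draw is at least as good as being uninsured, so $S_t(f)\le1$. If $S_{(k)}(f)\le0$ there is nothing to prove. Otherwise apply Lemma 4 with $x$ equal to the largest $s\in\mathcal S$ strictly below $S_{(k)}(f)$. This gives the stated bound. ∎

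*Proof of Proposition 2.* All agents are cautious. They have one safe action with loss $1/2$ and $m-1$ risky actions with loss $y$. Form $B$ blocks of $2k$ rounds. For each block $i$ and risky action $a$, model $(i,a)$ predicts $y=0$ for action $a$ in block $i$, and announces $\Delta$ in all other cases. There are $B(m-1)\le T$ models.

First let every action always produce $y=1$. Let $G_t\ge0$ be the agent's worst-case surplus over the safe action. The forecaster's loss in round $t$ is at least $G_t+\frac12\mathbf 1[\text{the action is risky}]$.

Choose $(i,a)$ uniformly at random. By the loss bound, the expected number of plays of $a$ in block $i$ is at most $1/8$. The expected total surplus in block $i$ is at most $(m-1)/16\le k/16$. By Markov's inequality, with probability at least $5/8$ action $a$ is never played in block $i$ and the total surplus there is at most $k/4$. Fix a pair $(i,a)$ for which this probability is at least $5/8$.

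Now change the instance so that action $a$ produces $y=0$ in block $i$. Model $(i,a)$ has zero error and offers every agent in that block surplus $1/2$. On the event above, the run is unchanged. At least $k$ of the block's $2k$ agents then have $G_t\le1/4$, and hence shortfall at least $1/4$. ∎

## D Additional Proofs

*Proof of Lemma 1.* Convexity and $\rho_t(0)=0$ give $\rho_t(b_t)\le\langle p_t,b_t\rangle$. Write $b_t=(\min b_t)\mathbf 1+(\max b_t-\min b_t)u$ with $u\in\mathcal B$. For $C=C_t^f$, equation (2) gives

$$\rho_t(b_t)-\sigma_C(b_t)\le(\max b_t-\min b_t)\big(\langle p_t,u\rangle-\sigma_C(u)\big)\le(\max b_t-\min b_t)\,d(p_t,C).$$

This bounds the spread.

Now let the agent be rational. For $b\in\mathcal B$ and $\lambda\in(0,1]$, put $b^\lambda=b_t+\lambda(b-b_t)$. Concavity and optimality give

$$\lambda\big(V_t(b)-V_t(b_t)\big)\le V_t(b^\lambda)-V_t(b_t)\le\rho_t(b^\lambda)-\rho_t(b_t).$$

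Dividing by $\lambda$ and letting $\lambda\to0$, we get

$$V_t(b)-\langle p_t,b\rangle\le V_t(b_t)-\langle p_t,b_t\rangle\le V_t(b_t)-\rho_t(b_t). \tag{15}$$

Add the inequality $\langle p_t,b\rangle-\sigma_C(b)\le d(p_t,C)$ and take the supremum over $b$. The choices $C=C_t^f$ and $C=\{\mu_t^*\}$ give the two shortfall bounds.

Finally, let a cautious agent choose the mixture $\alpha_t$. For any $\alpha$ we have $V_t(l_\alpha)\ge0$, while $V_t(b_t)\le\langle p_t,b_t-l_{\alpha_t}\rangle$. The first inequality of (15) with $b=l_\alpha$ then gives $\langle p_t,l_{\alpha_t}\rangle\le\langle p_t,l_\alpha\rangle$. ∎

*Proof of Proposition 1.* Let $x_t$ be the upper endpoint of the posted interval. It is the unit price of a bet on $y=1$.

For part 1, if $x_t\le1/2$, nature sets $y_t=1$ and sends an insider who buys one unit. The forecaster loses at least $1/2$. If $x_t>1/2$, nature sets $y_t=0$ and sends a cautious agent of type $1/2$. She takes the safe action and buys nothing, so her error is 0 and her shortfall is $1/2$. The forecaster never gains, so the first case occurs at most $2D$ times.

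For part 2, with probability $\varepsilon$ let $\mu_t^*=1$ and let the agent buy one unit. Otherwise let $\mu_t^*=0$ and let her buy $\varepsilon^2$ units. In both cases the spread is $x_t$. The expected loss in round $t$ is

$$\varepsilon(1-\mathbb Ex_t)-(1-\varepsilon)\varepsilon^2\,\mathbb Ex_t\ge\varepsilon(1-\varepsilon-\mathbb Ex_t).$$

Summing over $t$ proves the claim. ∎

*Proof of Corollary 1.* For part 1, if $k$ agents have shortfall above $h+\zeta$, then (4) gives $\zeta<5\sqrt{L/k}$.

For the other parts, shortfalls are at most 1 by Lemma 1. Hence $(S_{(k)})_+\le\bar e_k+\delta_k$, where $\delta_k=\min\{1,5\sqrt{L/k}\}$. For every $q\ge1$ we have $\frac1T\sum_k\delta_k^q\le10\sqrt{L/T}$.

Part 2 follows from $\bar e_k\le\min\{1,\varepsilon T/k\}$ and

$$\frac1T\sum_{k=1}^T\min\{1,\varepsilon T/k\}\le\int_0^1\min\{1,\varepsilon/u\}\,du=\varepsilon\big(1+\log\tfrac1\varepsilon\big).$$

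Part 3 follows from Minkowski's inequality and Hardy's inequality $\sum_k\bar e_k^{\,q}\le(\frac q{q-1})^q\sum_ke_{(k)}^q$ (Hardy et al., 1952, Theorem 326). ∎
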